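# Uniqueness of stationary Strauss, hard core and related processes with a log Gaussian activity in the plane

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study planar pairwise interaction processes whose activity is the exponential of a stationary Gaussian field. The interaction function has finite range and is either positive, repulsive and piecewise analytic, or a step function with a hard core. The field is continuous, its spectral density is positive, and its covariance decays at least as fast as a power larger than two. We prove that the points and the field have exactly one stationary joint distribution, however large the mean of the field and however small its positive variance. Consequently the process is ergodic and depends continuously on the Gaussian parameters, and spatial averages forget the boundary condition. The main step shows that a mixture of Gibbs distributions is determined by the mean of their log generating functionals.

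*Key words*: edge effects; ergodicity; hard core process; Imry–Ma phenomenon; log Gaussian Cox process; phase transition; product densities; Strauss process.

AMS 2020 subject classification: Primary 60G55, 82B44. Secondary 62M30, 82B21.

## 1 Introduction

Many point patterns are shaped both by an unobserved environment and by interaction between neighbouring points. Møller, Syversveen and Waagepetersen (1998) described the first effect by a Poisson process with intensity $e^{Y}$, where $Y$ is a stationary Gaussian field. This log Gaussian Cox process is determined by the mean and covariance of $Y$, inherits ergodicity and isotropy from $Y$, and is free of edge effects. To allow for the second effect they proposed, at the end of their Section 2, to use $e^Y$ as the activity of a pairwise interaction process on a bounded window. Vihrs *et al.* (2022) developed inference for this model with a Strauss interaction, again on a bounded window.

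It is not clear that any of the good properties survive, because a Gibbs process on the whole plane need not be determined by its parameters. For a constant activity, the general uniqueness theorems require the activity to be small; see Ruelle (1969) and, for recent bounds, Göbel *et al.* (2026). For hard discs, simulations indicate that different phases do coexist (Bernard and Krauth, 2011).

We show that log Gaussian heterogeneity excludes coexistence of stationary phases in the plane. Our conditions, given in Section 2, cover the Strauss, hard core, Strauss hard core and square-well interactions together with the exponential, Gaussian and Matérn covariances. They put no bound on the activity or on the strength of the interaction. Under these conditions: (i) There is exactly one stationary joint distribution of the points and the field. (ii) It is ergodic, and it is isotropic if the field is. (iii) Spatial averages over large windows converge to its expectations, whatever the boundary condition. (iv) It varies continuously with the mean, variance and scale of the field.

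That a random field suppresses first order transitions in two dimensions was predicted by Imry and Ma (1975) and proved for lattice systems by Aizenman and Wehr (1990); Dario *et al.* (2021) give rates. These theorems control the quantity to which the field is coupled, which here is the intensity. Uniqueness follows in monotone models such as the Ising ferromagnet, and has recently been obtained for two other monotone systems, the hard core model on $\mathbb Z^2$ (Ayuso Ventura *et al.*, 2026) and the lattice Widom–Rowlinson model (Jahnel *et al.*, 2026). Strauss and hard disc processes have no such monotonicity, and two phases might share their intensity but differ in higher order properties. We know of no earlier uniqueness theorem for them that holds at all activities.

The proof has two parts. The first adapts the Aizenman–Wehr argument and shows that two competing random Gibbs distributions have the same mean *logarithm* of the generating functional. The second, which is the main novelty, removes the logarithm. For a Strauss process with interaction function $\phi$, the second order term of the logarithm is proportional to
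$$\phi(s-t)\,m(s,t)-m(s)\,m(t),$$
where $m$ is continuous and depends linearly on the Gibbs distribution. Its jump at the interaction radius therefore isolates a linear quantity. In this way we recover the mean product densities for all configurations joined together by such contacts, and we then show that these determine the rest.

Section 2 defines the model and Section 3 states the results. Sections 4 and 5 contain the two parts of the proof, which are combined in Section 6. A regularity lemma is proved in the Appendix.

## 2 Log Gaussian Gibbs processes

Throughout, $Y$ satisfies the following condition.

**(G)** $Y$ is a stationary Gaussian field on $\mathbb R^2$ with continuous realizations and mean $\mu$. Its covariance function satisfies $|c(s)|\le C(1+\|s\|)^{-2-\eta}$ for some $\eta>0$, and its continuous spectral density $f$ is everywhere positive.

Here and below $C$ denotes a constant which may change from line to line. The exponential, Gaussian, stable, spherical and Matérn models satisfy (G) for any positive variance and scale.

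The interaction function $\phi$ is specified by means of radii $0<r_1<\dots<r_p$. We assume that $\phi(r)=1$ for $r>r_p$ and that one of the following holds.

**(S)** $0\le\phi\le1$. On each of $(0,r_1),\dots,(r_{p-1},r_p)$ the function $\phi$ is positive and real analytic, and on at least one of them it is not identically 1.

**(H)** $\phi=0$ on $[0,r_1)$, $\phi$ is a positive constant on each $[r_l,r_{l+1})$, and $\phi$ jumps at every $r_l$.

The values at the radii are immaterial, and we choose them by continuity where possible. Condition (S) covers the Strauss (1975) process, the model of Diggle *et al.* (1987), and interactions that are infinitely differentiable at the radii. Under (H) values larger than 1, that is attraction, are allowed.

A configuration is *admissible* under (H) if all its distances are at least $r_1$. Under (S) every configuration is admissible. Let $\mathcal N$ be the Polish space of admissible locally finite configurations with the vague topology. We write $N(W)$ for the number of points in $W$, $\langle x,h\rangle=\sum_{s\in x}h(s)$, and $\phi(s)=\phi(\|s\|)$. For $\xi=(s_1,\dots,s_k)$ put
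$$\phi[\xi]=\prod_{i<j}\phi(s_i-s_j),\qquad \phi[x,\xi]=\prod_{t\in x}\prod_{i}\phi(t-s_i).$$
There is a constant $K\ge1$ such that $\phi[x,s]\le K$ for all $x\in\mathcal N$ and $s\in\mathbb R^2$.

A distribution $\Gamma$ of a point process $X\in\mathcal N$ has conditional intensity $\lambda$ if
$$\Gamma\Big(\sum_{s\in X}h(s,X\setminus s)\Big)=\int\Gamma\big(h(s,X)\lambda(s,X)\big)\,ds \tag{1}$$
for all measurable $h\ge0$, where $\Gamma(\cdot)$ denotes expectation. For a positive continuous function $z$, let $\mathcal G(z)$ be the set of Gibbs distributions with activity $z$, that is, those with $\lambda(s,x)=z(s)\phi[x,s]$. By Georgii (1976) and Nguyen and Zessin (1979), it is equivalent to require that for bounded $W$, given $X\setminus W=x$, the process $X\cap W$ has density proportional to
$$\phi[\xi]\,\phi[x,\xi]\prod_i z(s_i) \tag{2}$$
with respect to the unit rate Poisson process.

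Iterating (1) shows that $\Gamma\in\mathcal G(z)$ has product densities
$$\rho^{(k)}(\xi)=\phi[\xi]\,\Gamma(\phi[X,\xi])\prod_i z(s_i)\le K^k\prod_i z(s_i). \tag{3}$$
Product densities with such a bound determine the distribution. From (3) and (2), for $a\ge1$,
$$\Gamma(a^{N(W)})\le e^{K(a-1)\int_Wz},\qquad \Gamma(N(W)=0)\ge e^{-K\int_Wz}. \tag{4}$$
The first inequality holds, with $C$ in place of $K$, whenever $\lambda\le Cz$.

A joint distribution of $(X,Y)$ on $\mathcal N\times C(\mathbb R^2)$ is a *log Gaussian Gibbs distribution* if $Y$ is the given Gaussian field and the conditional distribution of $X$ given $Y$ belongs to $\mathcal G(e^Y)$ almost surely. It is stationary if it is invariant under all the shifts $\tau_s(x,y)=(x-s,\,y(\cdot+s))$. The choice $\phi\equiv1$ would give the log Gaussian Cox process.

We use the following standard compactness argument several times.

**Lemma 1.** *Let $Y_n\to Y$ in distribution in $C(\mathbb R^2)$. Let $\Gamma_n$ be random distributions on $\mathcal N$ with conditional intensities $\lambda_n\le Ce^{Y_n}$. Suppose that for every bounded $W$,*
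$$\sup_{s\in W,\,x\in\mathcal N}\big|\lambda_n(s,x)-e^{Y_n(s)}\phi[x,s]\big|\to0\quad\text{in probability}.$$
*Then $(Y_n,\Gamma_n)$ is tight, and every limit $(Y,\Gamma)$ satisfies $\Gamma\in\mathcal G(e^Y)$ almost surely.*

*Proof.* When $Y_n$ is restricted to a compact set, (4) bounds the exponential moments of each $N(W)$ uniformly. This gives tightness, as well as the uniform integrability needed next.

Take $h(s,x)=a(s)e^{-\langle x,b\rangle}$ with nonnegative $a,b\in C_c(\mathbb R^2)$. If $x_n\to x$, then $\phi[x_n,s]\to\phi[x,s]$ for almost every $s$. Hence both sides of (1), with $\lambda(s,x)=e^{y(s)}\phi[x,s]$, are continuous in $(y,\Gamma)$ on the set of pairs obeying the moment bounds. Their difference at $(Y_n,\Gamma_n)$ tends to zero in probability, so it vanishes at $(Y,\Gamma)$. Countably many such $h$ suffice for (1). $\square$

Let $\mathcal F$ be the class of functions
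$$F(x,y)=e^{-\langle x,b\rangle}F_0\big(y(a_1),\dots,y(a_q)\big), \tag{5}$$
where $0\le b\in C_c(\mathbb R^2)$, $a_i\in\mathbb R^2$, and $F_0$ is Lipschitz with values in $[0,1]$. The class is closed under products and generates the Borel sets. It therefore determines distributions, and its span is dense in $L^2$ of any distribution.

## 3 Theoretical results

Let $W_n$ be bounded convex windows whose inradii tend to infinity. Given $Y$, let $X_n$ have the density (2) on $W_n$ with $z=e^Y$. The boundary condition $x=x_n$ is any admissible configuration outside $W_n$, and it may depend on $Y$. The empty boundary condition gives the model proposed by Møller *et al.* (1998).

**Theorem 1.** *Assume (G), and (S) or (H). There is exactly one stationary log Gaussian Gibbs distribution $P$. It is also the only log Gaussian Gibbs distribution that is invariant under the translations of some square lattice.*

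*Proof of existence.* Shift $(X_n,Y)$ by an independent uniform point of $W_n$. The shifted field has the distribution of $Y$, and the distance from the origin to the boundary of the shifted window tends to infinity in probability. By Lemma 1 the shifted pairs are tight, and each limit is a log Gaussian Gibbs distribution. It is stationary because $|W_n\triangle(W_n+s)|=o(|W_n|)$ for each $s$. $\square$

Uniqueness is proved in Sections 4–6. It has the following consequences.

**Theorem 2.** *Assume (G), and (S) or (H).*

*(a) $P$ is ergodic and weakly mixing. It is isotropic if $c$ is isotropic.*

*(b) For all boundary conditions and every bounded continuous function $H$,*
$$\frac1{|W_n|}\int_{W_n}H(\tau_s(X_n,Y))\,ds\to E_PH\quad\text{in probability}.$$
*Likewise $\operatorname{card}(X_n)/|W_n|$ converges in probability to the intensity under $P$.*

*(c) If $Y(s)=\mu+\sigma Y_0(s/\beta)$, where $Y_0$ satisfies (G), then $P$ is weakly continuous in $(\mu,\sigma,\beta)\in\mathbb R\times(0,\infty)^2$, and its intensity is continuous.*

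*Proof.* (a) For $F\in\mathcal F$ let $\bar F$ be the upper limit of the averages of $F\circ\tau_j$ over growing squares in a given square lattice. An event $A=\{\bar F>a\}$ is lattice invariant, and is unaffected by the removal of a point. Since $Y$ is mixing, $P(A\mid Y)$ is constant. If $P(A)>0$, inserting $1_A$ in (1) shows that $P(\cdot\mid A)$ is a lattice invariant log Gaussian Gibbs distribution. Theorem 1 then gives $P(A)=1$.

Thus $P$ is ergodic under every square lattice. An eigenfunction of the shifts is invariant under a suitable square lattice and is therefore constant, which is weak mixing. Isotropy follows from uniqueness.

(b) By Theorem 1 and the existence proof, the randomly shifted pairs converge in distribution to $P$. Let $H_a$ be the average of $H\circ\tau_s$ over $s\in[0,a]^2$. The window averages of $H$ and $H_a$ differ by $o(1)$, so the upper limit of the mean absolute error in (b) is at most $E_P|H_a-E_PH|$. This tends to zero as $a\to\infty$, by (a). For the number of points take $H=\langle x,b\rangle$ with $\int b=1$, and truncate, using the uniformly bounded second moments.

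(c) Apply Lemma 1 along a convergent sequence of parameters. Every limit is stationary, so it is identified by Theorem 1. The intensities converge by uniform integrability. $\square$

## 4 Comparison of two limiting states

Fix $F\in\mathcal F$, and choose $R\ge r_p$ so that the function $b$ in (5) vanishes outside the disc of radius $R$. We construct two random Gibbs distributions which respectively favour large and small values of $F$.

Let $I_L=\{0,\dots,L-1\}^2$ and $B_L=[0,L]^2$. For $t\in\mathbb Z^2$, $|\epsilon|\le1$ and locally integrable $z\ge0$, put
$$S_{L,t}=\sum_{j\in I_L-t}F\circ\tau_j,\qquad 
\Phi^\epsilon_{L,t}(z,y)=\log\sum_{k\ge0}\frac1{k!}\int_{(B_L-t)^k}\phi[\xi]\,e^{\epsilon S_{L,t}(\xi,y)}\prod_iz(s_i)\,d\xi .$$
Adding a point changes $S_{L,t}$ by a bounded amount. The finite point process with normalizing constant $\exp\Phi^\epsilon_{L,t}$ therefore has conditional intensity at most $Cz$. Differentiating along the segment from $z$ to $z'$, and using the Lipschitz property of $F_0$, we obtain
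$$|\Phi^\epsilon_{L,t}(z,y)-\Phi^\epsilon_{L,t}(z',y')|\le C\int_{B_L-t}|z-z'|+C|\epsilon|\,\varrho(y,y'), \tag{6}$$
where $\varrho(y,y')=\sum_{j\in\mathbb Z^2}\sum_i|y(a_i+j)-y'(a_i+j)|$.

Let $\epsilon_L=L^{-1/2}$, and let $T$ be uniform on $I_L$ and independent of $Y$. Denote by $\Gamma_L^\pm$ the distribution with normalizing constant $\exp\Phi^{\pm\epsilon_L}_{L,T}(e^Y,Y)$. By Lemma 1, along a subsequence $(Y,\Gamma^+_L,\Gamma^-_L)$ converges in distribution to a triple $(Y,\Gamma^+,\Gamma^-)$ with $\Gamma^\pm\in\mathcal G(e^Y)$. The limits $\Gamma^\pm$ need not be functions of $Y$.

**Lemma 2.** *Every $\mathbb Z^2$-invariant log Gaussian Gibbs distribution $P$ satisfies*
$$E\,\Gamma^-(F(\cdot,Y))\le E_PF\le E\,\Gamma^+(F(\cdot,Y)).$$

*Proof.* Given $Y$ and $x=X\setminus B_L$, the process $X\cap B_L$ has activity $z'=e^Y\phi[x,\cdot]$. By Jensen's inequality,
$$\epsilon\,E_P[S_{L,0}(X\cap B_L,Y)\mid x,Y]\le\Phi^\epsilon_{L,0}(z',Y)-\Phi^0_{L,0}(z',Y).$$
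Replacing $X\cap B_L$ by $X$ changes $S_{L,0}$ by $O(L)$. On $B_L$, the activity $z'$ differs from $e^Y$ only within distance $R$ of the boundary. Put $p_L(\epsilon)=L^{-2}E\Phi^\epsilon_{L,0}(e^Y,Y)$. Then (6) and the convexity of $p_L$ give
$$\epsilon E_PF\le p_L(\epsilon)-p_L(0)+C/L\le\epsilon\,p_L'(\epsilon)+C/L .$$
By stationarity of $Y$, $p_L'(\pm\epsilon_L)=E\,\Gamma_L^\pm(F(\cdot,Y))$. Divide by $\epsilon=\pm\epsilon_L$ and pass to the limit. $\square$

The next proof adapts the fluctuation argument of Aizenman and Wehr (1990). See also Arguin *et al.* (2014), who use that argument to compare two metastates of a spin glass.

**Lemma 3.** *For every $h\in C_c(\mathbb R^2)$, almost surely,*
$$E\big[\log\Gamma^+(e^{\langle X,h\rangle})\mid Y\big]=E\big[\log\Gamma^-(e^{\langle X,h\rangle})\mid Y\big].$$

*Proof.* Define
$$D_L(y)=L^{-2}\sum_{t\in I_L}\big\{\Phi^{\epsilon_L}_{L,t}(e^y,y)-\Phi^{-\epsilon_L}_{L,t}(e^y,y)\big\}.$$

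*Step 1: independent coordinates.* Let $\mathcal H$ be the space of real Schwartz functions with compactly supported Fourier transform, and let $\psi\in\mathcal H$. For a finite linear combination $\nu$ of point masses, Parseval's identity on the torus and the Cauchy–Schwarz inequality give
$$\sum_{j\in\mathbb Z^2}\Big|\int\psi(s-j)\,\nu(ds)\Big|^2\le C\int|\hat\psi|^2|\hat\nu|^2 ,$$
where $C$ depends only on the support of $\hat\psi$. On this support $f$ is bounded below. After multiplying $\psi$ by a small constant, the kernel $c(s-t)-\sum_j\psi(s-j)\psi(t-j)$ is therefore positive semi-definite. We may then write
$$Y=Y^0+\sum_{j\in\mathbb Z^2}Z_j\,\psi(\cdot-j),$$
where the $Z_j$ are independent standard normal variables and $Y^0$ is an independent $\mathbb Z^2$-stationary Gaussian field.

For finite $Q\subset\mathbb Z^2$, let $Y^Q$ be the field obtained by replacing $Z_Q=(Z_j)_{j\in Q}$ with an independent copy. Hölder's inequality gives
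$$\|e^{Y(s)}-e^{Y^Q(s)}\|_2\le C\Big\{\sum_{j\in Q}\psi(s-j)^2\Big\}^{1/2}\le C\{1+\operatorname{dist}(s,Q)\}^{-3}. \tag{7}$$
Put
$$U_{L,Q}=E[D_L(Y)\mid Z_Q]-ED_L(Y)=E[D_L(Y)-D_L(Y^Q)\mid Z_Q].$$
This is an average over $t\in I_L$ of terms which, by (6) and (7), are bounded in $L^2$ uniformly in $L$ and $t$.

Consider any subsequence along which $U_{L,Q}\to U_Q$ weakly in $L^2$ for every finite $Q$. Then $U_Q$ is a centred function of $Z_Q$, and $E[U_Q\mid Z_{Q'}]=U_{Q'}$ for $Q'\subset Q$. A fixed lattice shift alters only $O(L)$ of the $L^2$ terms in the average. Hence $U_{Q+j}$ is the same function of $Z_{Q+j}$ as $U_Q$ is of $Z_Q$.

*Step 2: a boundary estimate.* Take $Q=I_\ell$, and let $\Sigma$ be the set of points outside $B_\ell$ within distance $R$ of it. Consider two activities which vanish on $\Sigma$, equal $e^Y$ outside $B_\ell\cup\Sigma$, and equal respectively $e^Y$ and $e^{Y^Q}$ on $B_\ell$.

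Removing from $S_{L,t}$ the terms that can involve points of $B_\ell$ changes $\Phi^\epsilon_{L,t}(\cdot,Y)$ by at most $C|\epsilon|\ell^2$. After this removal, the normalizing constant splits into an inner factor, which does not depend on $\epsilon$, and an outer factor, which is the same for both activities. Both factors cancel in the double difference with respect to $\epsilon$ and the activity. By (6), therefore,
$$|D_L(Y)-D_L(Y^Q)|\le C\,\Xi_\ell+C\epsilon_L\{\ell^2+\varrho(Y,Y^Q)\},$$
where
$$\Xi_\ell=\int_\Sigma(e^Y+e^{Y^Q})+\int_{\mathbb R^2\setminus(B_\ell\cup\Sigma)}|e^Y-e^{Y^Q}| .$$
It follows that $|U_Q|\le C\,E[\Xi_\ell\mid Z_Q]$.

By (7), $E\Xi_\ell\le C\ell$, and the part of $\Xi_\ell$ at distance more than $a\ge R$ from $B_\ell$ has $L^2$ norm at most $C\ell/a$. For fixed $a$, the remaining part is an integral over a region of area $O(\ell)$. The cross-covariances of the Gaussian vectors $(Y(s),Y^Q(s))$ and $(Y(t),Y^Q(t))$ tend to zero as $\|s-t\|\to\infty$, uniformly in $Q$. So does the covariance of the integrands at $s$ and $t$, since it is a continuous function of a bounded covariance matrix. The remaining part thus has variance $o(\ell^2)$.

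Letting $a\to\infty$ gives $\operatorname{Var}\Xi_\ell=o(\ell^2)$. Hence there is a constant $C_1$ such that
$$\big\|\,(|U_{I_\ell}|/\ell-C_1)_+\big\|_2\to0\quad\text{as }\ell\to\infty. \tag{8}$$

*Step 3: the fluctuations vanish.* Let $\ell$ and $n$ be powers of two, and put $v_\ell=\ell^{-2}EU_{I_\ell}^2$, which is bounded by (8). Divide $I_{n\ell}$ into $n^2$ translates $Q_i$ of $I_\ell$. The variables $U_{Q_i}$ are independent and identically distributed, and their sum is orthogonal to $U_{I_{n\ell}}-\sum_iU_{Q_i}$. Thus
$$(n\ell)^{-2}E\Big(U_{I_{n\ell}}-\sum_iU_{Q_i}\Big)^2=v_{n\ell}-v_\ell ,$$
and $v_\ell$ increases to a finite limit $v$. Let $n\to\infty$. The central limit theorem, Fatou's lemma and (8) give
$$\big\|(\sqrt{v_\ell}\,|Z_0|-C_1)_+\big\|_2\le\sqrt{v-v_\ell}.$$
Since $Z_0$ is unbounded, letting $\ell\to\infty$ forces $v=0$. In particular $U_{\{0\}}=0$. The subsequence was arbitrary, so $U_{L,\{0\}}\to0$ weakly.

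*Step 4: conclusion.* Testing against $e^{aZ_0-a^2/2}$ shows that $E[D_L(Y+a\psi)-D_L(Y)]\to0$ for every real $a$. Hence $E[D_L(Y+h)-D_L(Y)]\to0$ for every $h\in\mathcal H$.

The space $\mathcal H$ is dense in the Cameron–Martin space $\{h:\int|\hat h|^2/f<\infty\}$. So the densities $V_g$ of $Y+g$ with respect to $Y$, for $g\in\mathcal H$, span a dense subspace of $L^2(\sigma(Y))$ (Janson, 1997). Moreover,
$$E\big[V_g\{D_L(Y+h)-D_L(Y)\}\big]=E[D_L(Y+g+h)-D_L(Y+g)]\to0 .$$
The sequence $D_L(Y+h)-D_L(Y)$ is bounded in $L^2$ by (6), and therefore tends weakly to zero. Again by (6), it differs by $O(\epsilon_L)$ from
$$J_L(h)=E\big[\log\Gamma_L^+(e^{\langle X,h\rangle})-\log\Gamma_L^-(e^{\langle X,h\rangle})\mid Y\big],$$
and $\|J_L(h)-J_L(h')\|_2\le C\int|e^h-e^{h'}|$.

Every $h\in C_c(\mathbb R^2)$ is an $L^1$ limit of uniformly bounded functions in $\mathcal H$, so $J_L(h)\to0$ weakly also for such $h$. Finally, multiply by a bounded continuous function of $Y$ and pass to the limit in distribution. This is justified because $\log\Gamma(e^{\langle X,h\rangle})$ is continuous in $\Gamma$ under the moment bounds (4), and $\log\Gamma^\pm_L(e^{\langle X,h\rangle})$ is bounded in $L^2$ by (6). $\square$

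## 5 Identification from the log generating functional

In this section the activity $z$ is a fixed positive continuous function. Under (H) we also assume that
$$\sum_{j\in A}\ \sup_{j+[0,1]^2}|\log z|\le C\operatorname{card}(A) \tag{9}$$
for all finite connected sets $A\subset\mathbb Z^2$ containing the origin. The constant may depend on $z$.

**Theorem 3.** *Assume (S), or assume (H) and (9). Let $\kappa^+$ and $\kappa^-$ be probability measures on $\mathcal G(z)$, and put $\kappa=\kappa^+-\kappa^-$. If*
$$\int\log\Gamma(e^{\langle X,h\rangle})\,\kappa(d\Gamma)=0\quad\text{for all }h\in C_c(\mathbb R^2),$$
*then $\int\Gamma\,\kappa^+(d\Gamma)=\int\Gamma\,\kappa^-(d\Gamma)$.*

The proof occupies the rest of the section. For a bounded open set $O$, possibly empty, put
$$\Gamma_O=\Gamma(\,\cdot\mid N(O)=0),\qquad m_{\Gamma,O}(\xi)=\Gamma_O(\phi[X,\xi]),\qquad \Delta_O(\xi)=\int m_{\Gamma,O}(\xi)\,\kappa(d\Gamma).$$
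We have $0\le m_{\Gamma,O}(\xi)\le K^k$. Almost surely no point of $X$ is at distance $0,r_1,\dots,r_p$ from a given point, so $m_{\Gamma,O}$ and $\Delta_O$ are continuous in $\xi$. This is the familiar continuity of cavity functions (Hansen and McDonald, 2006). By (3), it suffices to prove that $\Delta=\Delta_\emptyset$ vanishes on admissible tuples of distinct points.

Two points are *in contact* if their distance is one of $r_1,\dots,r_p$. This defines the contact graph of a tuple.

### 5.1 Trees of contacts

Let $g\ge0$ be bounded, measurable and equal to 1 outside a bounded set. It is a bounded almost everywhere limit of functions $e^{h_n}$, where the $h_n\in C_c(\mathbb R^2)$ vanish outside a common bounded set. By (4) and dominated convergence,
$$\int\log\Gamma\Big(\prod_{s\in X}g(s)\Big)\,\kappa(d\Gamma)=0.$$
Take $g=1_{O^c}+aw/z$, where $a\ge0$ and $w\ge0$ is bounded with bounded support. Expanding the product and using (1),
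$$\Gamma\Big(\prod_{s\in X}g(s)\Big)=\Gamma(N(O)=0)\sum_{k\ge0}\frac{a^k}{k!}\int\phi[\xi]\,m_{\Gamma,O}(\xi)\prod_iw(s_i)\,d\xi .$$
For small $a$ the logarithm has a power series which converges uniformly in $\Gamma$. Each coefficient therefore has $\kappa$-integral zero. Polarization in $w$ gives, for almost every $\xi$,
$$\sum_\pi\nu_\pi\,A_\pi(\xi)\prod_{J\in\pi}\phi[\xi_J]=0,\qquad A_\pi(\xi)=\int\prod_{J\in\pi}m_{\Gamma,O}(\xi_J)\,\kappa(d\Gamma). \tag{10}$$
Here $\pi$ runs through the partitions of $\{1,\dots,k\}$, $\xi_J=(s_i)_{i\in J}$, and $\nu_\pi=(-1)^{|\pi|-1}(|\pi|-1)!$. By continuity, (10) holds for all tuples of distinct points without contacts, admissible or not.

We isolate the partition with one block by using the fact that $\phi$ is less regular than the functions $A_\pi$. We call functions of $(u,v)\in\mathbb R^2\times\mathbb R^2$, defined near $(0,0)$, *tame* as follows.

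Under (H), tame means continuous. Under (S), fix $\delta>0$, and call a continuous function on $\{\|u\|,\|v\|<\delta\}$ a *mixture* if it has the form
$$M(u,v)=E\Big[V\prod_{i=1}^{n}\phi(a_i+u)\prod_{i=1}^{n'}\phi(b_i+v)\Big]. \tag{11}$$
Here $V\in[0,1]$, $n$, $n'$, $a_i$ and $b_i$ are random, $\|a_i\|,\|b_i\|\ge2\delta$, and $n+n'$ has all exponential moments. A function is then tame if it has the form $\Psi(u,v,M_1(u,v),\dots,M_q(u,v))$, where the $M_i$ are mixtures and $\Psi$ is real analytic near the value of its argument at $(0,0)$.

In both cases, tame functions include the analytic ones. They are closed under sums, products and division by a tame function which is nonzero at $(0,0)$.

A radius $r_l$ is *singular* if, for $\|w\|=r_l$, the function $\phi(w+u-v)$ does not agree almost everywhere near $(0,0)$ with a tame function. This does not depend on the direction of $w$. A radius at which $\phi$ jumps is singular, so under (H) all the radii are. The next lemma is needed only for interactions without jumps, and is proved in the Appendix.

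**Lemma 4.** *Under (S), for every sufficiently small $\delta$ at least one of $r_1,\dots,r_p$ is singular.*

By a *tree* we mean an admissible tuple of distinct points whose contact graph is a tree with all edge lengths singular.

**Lemma 5.** *Under (H), $\Delta(\xi)=0$ for every tree $\xi$. Under (S), $\Delta_O(\xi)=0$ for every tree $\xi$ whose points are at distance more than $2\delta$ from $O^c$.*

*Proof.* Under (H) take $O=\emptyset$. Under (S) consider only tuples at distance more than $2\delta$ from $O^c$. Let $\mathcal C_j$ be the set of $k$-tuples of distinct points such that

- $(s_1,\dots,s_j)$ is admissible;
- each of $s_2,\dots,s_j$ is in contact with exactly one earlier point, at a singular distance;
- the $k$-tuple has no other contacts.

Let $\Pi_j$ be the set of partitions with $1,\dots,j$ in the same block, and put
$$H_j(\xi)=\sum_{\pi\in\Pi_j}\nu_\pi A_\pi(\xi)\prod\phi(s_i-s_l),$$
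where the product is over the pairs $i<l$ with $l>j$ which lie in a common block of $\pi$. We show by induction that $H_j=0$ on $\mathcal C_j$. For $j=1$ this is (10). For $j=k$ it is the assertion, because $H_k=\Delta_O$ and every tree can be ordered so as to belong to $\mathcal C_k$.

Let $\xi\in\mathcal C_{j+1}$, let $s_i$ be the earlier point in contact with $s_{j+1}$, and put $w=s_i-s_{j+1}$. Form $\xi(u,v)$ by adding $u$ to $s_1,\dots,s_j$ and adding $v$ to $s_{j+1}$. For small $(u,v)$ with $\|w+u-v\|\ne\|w\|$, this tuple belongs to $\mathcal C_j$. Hence
$$0=\phi(w+u-v)\,G(u,v)\,H_{j+1}(\xi(u,v))+H'(u,v), \tag{12}$$
where $H'$ is the contribution of $\Pi_j\setminus\Pi_{j+1}$, and
$$G(u,v)=\prod_{l\le j,\ l\ne i}\phi(s_l+u-s_{j+1}-v)$$
is positive and analytic. The explicit factors $\phi$ in $H_{j+1}$ and $H'$ concern pairs which are not in contact, so they too are analytic in $(u,v)$.

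Each $A_\pi(\xi(u,v))$ is continuous, and under (S) it is a difference of two mixtures. Indeed, draw $\Gamma$ from $\kappa^\pm$, and then draw independent configurations $X_J$, $J\in\pi$, from $\Gamma_O$. These have no points in $O$, so $\prod_J\phi[X_J,\xi(u,v)_J]$ has the form in (11). The exponential moments follow from (4) and the finite range.

Thus $H'$ and $H_{j+1}(\xi(u,v))$ are tame. If $H_{j+1}(\xi)\ne0$, then (12) expresses $\phi(w+u-v)$ almost everywhere near $(0,0)$ as a tame function. This is impossible because $\|w\|$ is singular. $\square$

### 5.2 Interactions without a hard core

Assume (S), and fix a tuple $\xi$ of distinct points. For each $l$, choose a finite walk in the plane, with at least one step and all steps of length $r_l$, which visits every point of $\xi$. Let $O$ be the union of the open discs of radius $3\delta$ about the vertices of these $p$ walks. For small $\delta$, Lemma 4 provides a singular radius $r$. Let $t_1,\dots,t_q$ be the distinct vertices of the corresponding walk.

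Consider the tuple in which each $t_i$ occurs $n_i\ge1$ times. It can be ordered so that every point after the first is at distance $r$ from an earlier point, its parent. Move the points slightly, one at a time, keeping each on the circle of radius $r$ about the new position of its parent. Only finitely many positions on that circle coincide with, or are in contact with, another earlier point, and we avoid these. The tuple is thus a limit of trees. By Lemma 5 and continuity, $\Delta_O$ vanishes on it.

Put $V_i=\phi[X,t_i]$. We have shown that $\prod_iV_i^{n_i}$ has the same expectation under the two distributions $\int\Gamma_O\,\kappa^\pm(d\Gamma)$, for all $n_i\ge1$. Polynomials are dense in $C([0,1]^q)$, so the two laws of $(V_1,\dots,V_q)$ agree after weighting by $\prod_iV_i$. This weight is almost surely positive, so the laws themselves agree. Since $\phi[X,\xi]$ is a product of some of the $V_i$, it follows that $\Delta_O(\xi)=0$.

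Finally,
$$|m_{\Gamma,O}(\xi)-m_{\Gamma,\emptyset}(\xi)|\le\Gamma(N(O)>0)\le\int_Oz ,$$
which tends to zero with $\delta$, uniformly in $\Gamma$. Hence $\Delta(\xi)=0$, and Theorem 3 is proved under (S).

### 5.3 Interactions with a hard core

Assume (H) and (9). Points can no longer be repeated, so instead we move the components of the contact graph until they touch.

*Connected tuples.* We first show that an admissible tuple $\xi$ with connected contact graph is a limit of trees. A slight dilation makes it admissible and free of contacts. Suppose that $\xi'$ is admissible and within distance $\epsilon$ of $\xi$ in each coordinate, and that its contact graph is a forest with a component $\alpha\ne\xi'$.

After an arbitrarily small rotation of $\alpha$, the differences $b-a$, for $a\in\alpha$ and $b\in\xi'\setminus\alpha$, are distinct. The translations of $\alpha$ which create a contact then form finitely many distinct circles. As $\xi$ is connected, one of these passes within $3\epsilon$ of the origin. Translate $\alpha$ along a ray which meets that circle within distance $4\epsilon$ and avoids all intersections of the circles, and stop at the first contact. This preserves admissibility and joins two components by exactly one edge.

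Repeating the operation gives trees arbitrarily close to $\xi$. By Lemma 5, $\Delta(\xi)=0$.

*Moving a component.* Suppose that $\Delta$ vanishes on all admissible tuples with at most $n$ components. Fix a unit vector $e$ and an admissible tuple $\zeta$ with at most $n$ components. For connected $\alpha$ such that $(\alpha,\zeta)$ is admissible, let $t^*(\alpha)$ be the least $t\ge0$ for which $\alpha+te$ is in contact with $\zeta$.

Every admissible tuple with $n+1$ components has the form $(\alpha,\zeta)$ with $t^*(\alpha)<\infty$, for suitable $\zeta$ and $e$. It therefore suffices to show that $\Delta(\alpha,\zeta)=0$ whenever $t^*=t^*(\alpha)$ is finite.

The tuple $\xi_t=(\alpha+te,\zeta)$ is admissible for $0\le t\le t^*$, and $\Delta(\xi_{t^*})=0$. Put $g_t(s)=\phi[\xi_t,s]\in[0,K]$. This is a step function of $t$, which can jump only when $s$ is in contact with $\alpha+te$. Since $X$ has first and second order product densities, almost surely no two of its points share such a contact time, and none has one at $0$ or $t^*$. Hence
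$$\prod_{s\in X}g_{t^*}(s)-\prod_{s\in X}g_0(s)=\sum_{s\in X}\ \sum_{0<t<t^*}\{g_{t+}(s)-g_{t-}(s)\}\prod_{s'\in X\setminus s}g_t(s').$$
Apply (1) and integrate with respect to $\kappa$. This gives
$$-\Delta(\xi_0)=\int z(s)\sum_{0<t<t^*}\{g_{t+}(s)-g_{t-}(s)\}\,\Delta(\xi_t,s)\,ds .$$

A jump has size at most $K$, and it is nonzero only if $(\xi_t,s)$ is admissible. Parametrize $s$ by its contact time and by arc length on the contact circles. The Jacobian is at most 1, so
$$|\Delta(\alpha,\zeta)|\le K\int_0^{t^*(\alpha)}\!\int_{\partial(\alpha,t)}z(s)\,\big|\Delta\big((\alpha+te)\cup s,\zeta\big)\big|\,|ds|\,dt . \tag{13}$$
Here $\partial(\alpha,t)$ is the set of $s$ in contact with $\alpha+te$ for which $(\xi_t,s)$ is admissible. Its length is at most $C\operatorname{card}(\alpha)$. The enlarged tuple $(\alpha+te)\cup s$ is again connected, and its contact time with $\zeta$ is at most $t^*(\alpha)-t$.

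*Iteration.* We iterate (13) in the way that Lanford (1975) iterates the hierarchy for hard sphere dynamics. Suppose that $\Delta(\alpha,\zeta)=0$ whenever $t^*(\alpha)\le\theta$, as is true for $\theta=0$. Let $\alpha$ have $k$ points and satisfy $t^*(\alpha)\le\theta+\theta_0$, where $0<\theta_0\le1$.

After $q$ iterations, the integrand vanishes unless the $q$ successive times have sum at most $\theta_0$. Therefore
$$|\Delta(\alpha,\zeta)|\le\frac{(C\theta_0)^q}{q!}\,k(k+1)\cdots(k+q-1)\,K^{k+q+\operatorname{card}(\zeta)}\ \sup\prod_{i=1}^qz(s_i), \tag{14}$$
where $s_i$ is the position at which the $i$th new point is attached.

Moving each $s_i$ back by the time that has elapsed, which is at most 1, gives together with $\alpha$ a connected admissible tuple. So every unit square contains a bounded number of the $s_i$, and the occupied squares lie in a connected set of at most $C_\alpha+Cq$ squares containing the origin. By (9), the supremum in (14) is at most $C'_\alpha C^q$. Also $k(k+1)\cdots(k+q-1)/q!\le2^{k+q}$.

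The right hand side of (14) is thus at most $C_{\alpha,\zeta}(C_2\theta_0)^q$, where $C_2$ depends only on $\phi$ and $z$. Choose $\theta_0<1/C_2$ and let $q\to\infty$. This extends the vanishing from $\theta$ to $\theta+\theta_0$, and hence to all finite contact times. Induction on $n$ completes the proof of Theorem 3. $\square$

## 6 Proof of uniqueness and concluding remarks

*Proof of uniqueness in Theorem 1.* We first check that $z=e^Y$ satisfies (9) almost surely. Put $Y_j^*=\sup_{j+[0,1]^2}|Y-\mu|$, which has finite mean. The sum $\sum_{j\in A}Y_j^*$ is the supremum, over signs and over $s_j\in j+[0,1]^2$, of the centred Gaussian variables $\sum_{j\in A}\pm\{Y(s_j)-\mu\}$. By (G) their variances are at most $C\operatorname{card}(A)$. Borell's inequality (Adler and Taylor, 2007, Theorem 2.1.1) gives
$$\Pr\Big\{\sum_{j\in A}Y_j^*>(EY_0^*+a)\operatorname{card}(A)\Big\}\le\exp\{-a^2\operatorname{card}(A)/(2C)\}.$$
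The number of connected sets of a given size containing the origin grows at most exponentially. Taking $a$ large, (9) follows from the Borel–Cantelli lemma.

Rotations and changes of scale preserve our assumptions, so we may take the lattice to be $\mathbb Z^2$. Fix $F\in\mathcal F$, construct $\Gamma^\pm$ as in Section 4, and let $\kappa_Y^\pm$ be their conditional distributions given $Y$. By Lemma 3, the hypothesis of Theorem 3 holds almost surely for a countable dense family of functions $h$. By (4) and dominated convergence it then holds for all $h\in C_c(\mathbb R^2)$.

Theorem 3 gives $E[\Gamma^+\mid Y]=E[\Gamma^-\mid Y]$, so the two bounds in Lemma 2 coincide. All $\mathbb Z^2$-invariant log Gaussian Gibbs distributions therefore give the same expectation to $F$. Since $\mathcal F$ determines distributions, they are equal. $\square$

The dimension enters decisively in Lemma 3, where the perimeter of a square is of the same order as the square root of its area. In three dimensions the random field Ising model does have a phase transition (Bricmont and Kupiainen, 1988), and we do not expect Theorem 1 to extend.

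Three questions remain open. Theorem 1 concerns jointly invariant distributions, and does not assert that $\mathcal G(e^Y)$ has only one element for almost every $Y$. We have no rate of convergence in Theorem 2(b). Finally, a hard core combined with an interaction which is not piecewise constant is not covered, because the new points in (13) would then no longer be attached by contacts.

## Appendix: Existence of a singular radius

We prove Lemma 4 by successive improvements of regularity, in the spirit of the theory of functional equations (Járai, 2005).

Take $\delta<r_1$ so small that $\phi$ is not almost everywhere equal to 1 on $(\delta,\infty)$, and suppose that no radius is singular. Tame functions are continuous, so by our convention at the radii, $\phi$ is continuous on $[\delta,\infty)$. For every $w$ in the annulus $\delta\le\|w\|\le r_p$, we then have
$$\phi(w+u-v)=\Psi\big(u,v,M_1(u,v),\dots,M_q(u,v)\big),\qquad\|u\|,\|v\|\le\eta_w, \tag{15}$$
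for some $0<\eta_w<\delta$. Where $\phi$ is analytic this is trivial.

We choose $\eta_w$ so small that the Taylor series of $\Psi$, about any point occurring in (15), converges absolutely with a uniform bound on a polydisc of fixed radius. Finitely many of the discs with centre $w$ and radius $\eta_w/2$ cover the annulus, so all constants below are uniform. Note that the mixtures in (15) evaluate $\phi$ only at distances larger than $\delta$.

*Step 1: $\phi$ is continuously differentiable.* Put
$$\omega(t)=t+\sup\{|\phi(r)-\phi(r')|:\ r,r'\ge\delta,\ |r-r'|\le t\},$$
which tends to zero with $t$. By (11), a first difference of a mixture with step length $t$ is $O(\omega(t))$. A mixed difference, with one such step in $u$ and one in $v$, is $O(\omega(t)^2)$. By Taylor's formula the same holds for the right hand side of (15).

Taking radial steps in $u$ and in $-v$ gives, for $r\ge\delta$ and small $t$,
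$$|\phi(r+2t)-2\phi(r+t)+\phi(r)|\le C\omega(t)^2. \tag{16}$$
Hence $2\omega(t)\le\omega(2t)+C\omega(t)^2$. With $\omega_n=\omega(2^{-n})$, this gives $2\omega_{n+1}(1-C\omega_{n+1})\le\omega_n$ for large $n$. It follows first that $\omega_n$ decays geometrically, and then that $2^n\omega_n$ is bounded.

So the right hand side of (16) is $O(t^2)$. The second distributional derivative of $\phi$ is therefore bounded, and $\phi$ is $C^1$ on $[\delta,\infty)$.

*Step 2: $\phi$ is smooth.* Suppose that $\phi$ is $C^n$ on $[\delta,\infty)$. Differentiating under the expectation in (11), we see that the right hand side of (15) has continuous mixed derivatives of order up to $n$ in $u$ and up to $n$ in $v$. Thus $\phi$ is $C^{2n}$. By induction $\phi$ is $C^\infty$ on $[\delta,\infty)$.

*Step 3: $\phi$ is analytic.* Let $d_n$ be the supremum of $|\partial_e^n\phi(w)|/n!$ over $\|w\|\ge\delta$ and unit vectors $e$, which is finite. Put $\Theta_n(t)=\sum_{j=1}^nd_jt^j$.

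In (15) substitute $u=u_0+ae$ and $v=-be$, where $\|u_0\|\le\eta_w/2$, and take Taylor polynomials in $(a,b)$ modulo $a^{n+1}$ and $b^{n+1}$. On such polynomials the norm
$$\Big\|\sum_{i,j\le n}\gamma_{ij}a^ib^j\Big\|=\sum_{i,j\le n}|\gamma_{ij}|\,t^{i+j}$$
is submultiplicative.

Suppose that $t\le\theta$ and $\Theta_n(t)\le\theta$. Each factor $\phi$ in (11) then has constant term in $[0,1]$ and nonconstant part of norm at most $\theta$. If $\bar n$ denotes the random number of these factors, the nonconstant part of a mixture has norm at most $E[(1+\theta)^{\bar n}-1]$. This tends to zero with $\theta$. We may therefore fix $\theta$, independently of $n$ and $t$, so that the right hand side of (15) has norm at most $C$.

The coefficient of $a^ib^j$ on the left hand side is $\partial_e^{i+j}\phi(w+u_0)/(i!\,j!)$. For $n\ge1$, take $i+j=n+1$ with $|i-j|\le1$, so that $i,j\le n$. Since $\binom{n+1}{i}\ge2^{n+1}/(n+2)$, we obtain the implication
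$$t\le\theta\ \text{ and }\ \Theta_n(t)\le\theta\quad\Longrightarrow\quad d_{n+1}t^{n+1}\le C(n+2)2^{-n-1}. \tag{17}$$

Choose $n_0$ so that the right hand sides of (17) for $n\ge n_0$ have sum at most $\theta/2$. Then choose $0<t\le\theta$ with $\Theta_{n_0}(t)\le\theta/2$. By induction, $\Theta_n(t)\le\theta$ for all $n$.

Thus $d_n\le\theta t^{-n}$, and $\phi$ is real analytic on $(\delta,\infty)$. As $\phi=1$ beyond $r_p$, it equals 1 on all of $(\delta,\infty)$. This contradicts the choice of $\delta$. $\square$
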